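\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dom}{\preccurlyeq}

\title{Wishart degrees of freedom for regression\\ with estimated factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perry and Pillai matched the mean of a residual sum of squares and found that an
estimated latent factor costs a bounded number of degrees of freedom in
directions orthogonal to the true loadings. We ask how far this extends from the
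mean to the joint distribution of the residuals in those directions. How many
degrees of freedom must be deducted before every test that is monotone in the
error matrix can be calibrated by the Wishart law? We consider $n$ subjects, $m$
responses, $n/m\to c\in(0,1)$, white Gaussian noise, and a fixed number of
factors of distinct strengths. If the fit uses a fixed number of principal
components, at least one of which is superfluous or below the phase transition,
then a deduction $d$ is asymptotically valid if and only if
$d/n^{1/3}\to\infty$. For $d=o(n^{1/3})$ there are tests whose nominal level
tends to zero and whose actual level tends to one. If the rank is correct and
all strengths $\mu_k$ exceed $c^{-1/2}$, then an integer $d$ is asymptotically
valid if and only if
\[
 d\ \ge\ \sum_k\Big\{1+(1+\sqrt c)\Big(\frac{2}{\sqrt c\,\mu_k-1}
 +\frac{1}{\sqrt c\,\mu_k^2+1}\Big)\Big\}.
\]
In this case the lower bound also holds, in the minimax sense, for every
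projection of bounded rank that recovers the factor scores as well as principal
components do. The tests that witness the lower bounds combine many directions.
\end{abstract}

\section{Introduction}

A study such as AGEMAP, analyzed in \cite{PP}, regresses thousands of gene
expression levels on a few covariates and then tests many contrasts among the
genes. When all covariates are observed and the errors are Gaussian, one fact
calibrates all of these tests together: the matrix of residual sums of squares
and products is Wishart, and each covariate removes one degree of freedom. When
some covariates are latent, it is common to replace them by principal
components. The residual matrix is then no longer Wishart, and one has to decide
how many degrees of freedom to deduct.

By \cite[Theorem 2.1]{PP} and its proof, the observed covariates can be rotated
away. What remains is the $n\times m$ matrix
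\begin{equation}\label{model}
 Y=\sqrt n\,UDV^\T+E,\qquad D^2=\diag(\mu_1,\dots,\mu_r),
\end{equation}
where $U$ and $V$ have $r\ge0$ orthonormal columns and $E$ has independent
$N(0,1)$ entries. Throughout, $r$ and $\mu_1>\dots>\mu_r>0$ are fixed, and
\[
 n/m\to c\in(0,1),\qquad a=\sqrt c .
\]
Let $\hat U$ and $\hat V$ contain the leading $\hat r$ left and right singular
vectors of $Y$, and let $\hat E=(I-\hat U\hat U^\T)Y$.

For a unit vector $s$, Perry and Pillai define
$\mathrm{df}(s)=n-\E\|\hat Es\|^2$. When $V^\T s=0$, their asymptotic formulas
charge
\begin{equation}\label{first}
 (1+1/\mu_k)^2\ \text{ for a factor with }\mu_k>1/a,
 \qquad (1+a)^2\ \text{ for a superfluous factor}.
\end{equation}
They conjecture the second value for a factor below the transition $1/a$. Their
simulations show that $\|\hat Es\|^2$ is close to $\chi^2_{n-\mathrm{df}(s)}$,
and they leave the distribution theory open.

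\subsection{The problem}

We keep to the directions covered by \eqref{first}. Put $p=m-r$, let $V_\perp$
be an $m\times p$ orthonormal basis for the complement of $V$, and define the
error matrix
\[
 R=V_\perp^\T\hat E^\T\hat EV_\perp .
\]
Write $W_\nu$ for a $p\times p$ white Wishart matrix with $\nu$ degrees of
freedom. Had we adjusted for the true $U$, the error matrix would be distributed
as $W_{n-r}$.

Most normal-theory tests become less likely to reject when the error matrix
increases in the Loewner order. This is true of two-sided $t$ tests, of their
Bonferroni and Simes combinations, of Hotelling's and Wilks's tests, and of
tests that pool variances. The estimated regression coefficients are independent
of $R$. After averaging over them, the rejection probability of such a test is
$\E\phi(R)$ for a decreasing function $\phi$. If the test is calibrated with
$n-d$ degrees of freedom, its nominal level is $\E\phi(W_{n-d})$. We study the
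largest possible excess,
\begin{equation}\label{delta}
 \Delta_n(d)=\sup_\phi\,\{\E\phi(R)-\E\phi(W_{n-d})\},
\end{equation}
over all measurable, Loewner-decreasing $\phi$ with values in $[0,1]$. We call
the deduction $d=d_n$ \emph{valid} if $\Delta_n(d)\to0$. This asks only that the
Wishart law be conservative, and $\Delta_n(d)$ decreases with $d$. We take $d$
to be an integer, since singular Wishart laws exist only for integer degrees of
freedom.

\subsection{Previous work}

The rules of Gollob \cite{Gollob} and Mandel \cite{Mandel}, the formulas of
\cite{PP}, and the bias correction of Passemier, Li and Yao \cite{PLY} all
concern a single sum of squares. Wishart comparisons for the residual
eigenvalues appear in tests of rank \cite{Schott,Johnstone,FP}. There one needs
a stochastic \emph{upper} bound, and interlacing supplies it. The quantity
\eqref{delta} calls for a lower bound. Onatski, Moreira and Hallin \cite{OMH}
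and Dobriban \cite{Dobriban} showed that linear spectral statistics detect
finite-rank effects which create no outlier, and we use this idea. Liao, Tong,
Wang and Xiu \cite{LTWX} study superfluous principal components and show that
they resemble those of the noise. Stochastic orderings of other kinds between
Laguerre ensembles are proved in \cite{Tripathi,Baslingker}. We know of no
earlier determination of the valid deductions.

Our proofs borrow three further devices. These are the positive dependence of
Wishart eigenvalues \cite{PO,KR}, changes of variables in eigenvalue densities
\cite{Johansson,Shcherbina,BFG}, and the linear statistics of small variance
introduced by Ghosh and Peres \cite{GP}.

\subsection{Our contribution}

Suppose first that $\hat r$ is fixed and that some fitted factor is superfluous
or strictly below the transition. Theorem~\ref{T:noise} shows that $d$ is valid
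exactly when $d/n^{1/3}\to\infty$, and that $\Delta_n(d)\to1$ when
$d=o(n^{1/3})$. No constant can therefore replace $(1+a)^2$. The cost is also
not additive. In pure noise, for $n^\epsilon\le\hat r=o(n)$, it is an explicit
multiple of $\hat r^{2/3}n^{1/3}$ (Theorem~\ref{T:many}).

Suppose next that $\hat r=r\ge1$ and $\mu_r>1/a$. Theorem~\ref{T:signal} shows
that a fixed $d$ is valid exactly when $d\ge d_*$, where
\begin{equation}\label{dstar}
 d_*=\sum_{k=1}^r\Big\{1+(1+a)\Big(\frac{2}{a\mu_k-1}
 +\frac{1}{a\mu_k^2+1}\Big)\Big\}.
\end{equation}
Like the first-moment value, $d_*$ tends to $r$ as the factors grow strong.
Unlike that value, it diverges at the transition (Table~\ref{tab}).
Theorem~\ref{T:any} extends the lower bound $d_*$, in the worst case over $U$
and $V$, to every projection of bounded rank that is asymptotically as accurate
as principal components.

\begin{table}[ht]
\centering
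\caption{Limiting cost of one factor for $c=1/5$, where the transition is at
$\mu\approx2.24$.}\label{tab}
\medskip
\begin{tabular}{lrrrr}
\toprule
Strength $\mu$ & 2.5 & 3 & 5 & 21\\
\midrule
First-moment value $(1+1/\mu)^2$ & 1.96 & 1.78 & 1.44 & 1.10\\
Threshold $d_*$ & 25.90 & 9.76 & 3.46 & 1.35\\
Smallest valid deduction & 26 & 10 & 4 & 2\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds come from tests based on the spectrum of $R$. They do not
contradict the chi-squared approximation for one fixed direction.

Section~\ref{S:reduction} reduces the problem to a comparison of eigenvalues.
Section~\ref{S:df} treats the noise case and then the signal case.
Section~\ref{S:any} considers other factor estimators, and Section~\ref{S:disc}
discusses the assumptions. Supporting lemmas are proved in the Appendix.

\section{Reduction to Eigenvalues}\label{S:reduction}

Set $F=YV$ and $Z=YV_\perp$. Then $Z$ is an $n\times p$ standard Gaussian matrix
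independent of $F$, and
\begin{equation}\label{basic}
 YY^\T=ZZ^\T+FF^\T,\qquad R=Z^\T(I-\hat U\hat U^\T)Z,\qquad
 F^\T F/n\to\diag(1+\mu_k).
\end{equation}
Limits of random quantities are in probability unless we say otherwise, and
``with high probability'' means with probability tending to one.

For a positive semidefinite $A$, let
$\lambda(A)=(\lambda_1(A),\lambda_2(A),\dots)$ list its eigenvalues in
decreasing order, padded with zeros. For two sequences of such random matrices,
or of their laws, write $A_n\dom B_n$ if
\[
 \sup_\psi\,\{\E\psi(\lambda(A_n))-\E\psi(\lambda(B_n))\}\to0,
\]
where $\psi$ ranges over coordinatewise increasing functions with values in
$[0,1]$. The relation is transitive. It holds if the total variation distance
tends to zero, or if some coupling gives $\lambda(A_n)\le\lambda(B_n)$ with high
probability. A random matrix is \emph{invariant} if orthogonal conjugation
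preserves its law.

\begin{lemma}\label{L:order}
{\rm(i)} The deduction $d$ is valid if and only if $W_{n-d}\dom R$.

{\rm(ii)} Let $A_n\dom A_n'$ and $B_n\dom B_n'$, with all four matrices of the
same size. If $A_n,A_n'$ are invariant and independent of $B_n,B_n'$, then
$A_n+B_n\dom A_n'+B_n'$.
\end{lemma}

\begin{proof}
Replacing $Z$ by $ZO$, for orthogonal $O$, does not change $\hat U\hat U^\T$.
Hence $R$ is invariant, as is $W_{n-d}$. We may thus replace $\phi$ in
\eqref{delta} by its average over conjugations, which is a decreasing function
of the eigenvalues. Conversely, every such function is Loewner-decreasing. This
proves (i). For (ii), take $O$ Haar distributed. Then
$\E\psi(\lambda(O\diag(x)O^\T+\diag(y)))$ is increasing in both $x$ and $y$, so
the two summands can be replaced one at a time.
\end{proof}

\section{Degrees of Freedom}\label{S:df}

\subsection{The Noise Case}

By the real or complex $(N,p)$ ensemble we mean the eigenvalues of $XX^*$ for an
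$N\times p$ standard Gaussian matrix $X$. Put
\[
 e(N)=(\sqrt N+\sqrt p)^2,\qquad
 \cN(N,x)=\int_x^\infty\frac{\{4Np-(u-N-p)^2\}_+^{1/2}}{2\pi u}\,du .
\]
We use the following published results, in which $N/p\to c$.

\begin{itemize}
\item[(F1)] Center the eigenvalues at $e(N)$ and divide by
$\sigma(N)=(\sqrt N+\sqrt p)(N^{-1/2}+p^{-1/2})^{1/3}$, which is of order
$n^{1/3}$. The leading ones converge jointly in law to $\xi_1>\xi_2>\cdots$ in
the real case, and to the Airy determinantal process $\eta_1>\eta_2>\cdots$ in
the complex case. Both sequences tend to $-\infty$. As $x\to\infty$,
$\log\Prob(\xi_1>x)\sim-\frac23x^{3/2}$ and
$\log\Prob(\eta_1>x)\sim-\frac43x^{3/2}$ \cite{RRV}. The limit is unchanged if
a fixed number of columns of $X$ have variance $1+\mu$ with $\mu<1/a$ fixed
\cite[Theorem 1.3]{BV}.

\item[(F2)] Superimpose independent real $(N,p)$ and $(N+1,p+1)$ ensembles. The
second, fourth, sixth, \dots\ largest points form a complex $(N,p)$ ensemble
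\cite{FR}.

\item[(F3)] In the complex ensemble, the number of eigenvalues in an interval is
a sum of independent Bernoulli variables in law \cite{HKPV}. The mean number
above $x$ is $\cN(N,x)+O(1)$, uniformly in $x>0$ \cite{GT}.

\item[(F4)] For each $\epsilon>0$, with high probability the number of
eigenvalues of the real ensemble in $[x,\infty)$ is within $n^\epsilon$ of
$\cN(N,x)$ for all $x>0$ \cite{PY}.

\item[(F5)] For any $L,\epsilon>0$ there is a continuous increasing
$f:\reals\to[0,1]$, equal to $1$ on $[-L,\infty)$ and to $0$ near $-\infty$,
with $\operatorname{Var}\sum_if(\eta_i)<\epsilon$ \cite[Lemma 3.3]{Bufetov}.
\end{itemize}

\begin{lemma}\label{L:gap}
If $b_1>b_2>\cdots$ is the real $(N,p)$ ensemble and $\hat r$ is fixed, then
$\max_{i\le n^{1/4}}(b_i-b_{i+\hat r})=O_P(n^{1/3})$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}\label{T:noise}
Fix $\hat r\ge1$, and let $r_+$ be the number of $k$ with $\mu_k\ge1/a$.
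\begin{itemize}
\item[\rm(i)] If $d/n^{1/3}\to\infty$, then $\Delta_n(d)\to0$, whatever the
factor strengths.
\item[\rm(ii)] If $\hat r>r_+$ and $d=O(n^{1/3})$, then
$\liminf\Delta_n(d)>0$.
\item[\rm(iii)] If $\hat r>r_+$ and $d=o(n^{1/3})$, then $\Delta_n(d)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume $d\le n^{1/2}$. Write $Z^\T Z=W_{n-d}+\Gamma^\T\Gamma$, where
$\Gamma$ consists of the last $d$ rows of $Z$, and let $b_i=\lambda_i(W_{n-d})$.
Since $\lambda_i(R)\ge\lambda_{i+\hat r}(Z^\T Z)$, it suffices to show that with
high probability
\begin{equation}\label{goal}
 \lambda_{i+\hat r}(Z^\T Z)\ge b_i\qquad\text{for all }i\le n-d.
\end{equation}

First let $i\le n^{1/4}$. In an eigenbasis of $W_{n-d}$, the matrix $\Gamma$ is
still standard Gaussian. For $x=(x',x'',0)$ with $x'\in\reals^i$ and
$x''\in\reals^{\hat r}$,
\[
 x^\T(Z^\T Z-b_i)x\ \ge\ \|\Gamma x\|^2-(b_i-b_{i+\hat r})\|x''\|^2 .
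\]
Projecting away the first $i$ columns of $\Gamma$ gives
$\|\Gamma x\|\ge\|\Gamma_ix''\|$, where $\Gamma_i$ is a $(d-i)\times\hat r$
standard Gaussian matrix. Its least squared singular value exceeds $d/4$ except
with probability exponentially small in $d$. By a union bound and
Lemma~\ref{L:gap}, with high probability the quadratic form is nonnegative on
these subspaces of dimension $i+\hat r$, for all $i\le n^{1/4}$. The min-max
principle gives \eqref{goal} for these $i$.

For the other indices, write $x=N+p+2\sqrt{Np}\cos\varphi$, with $\varphi=0$
above the support and $\varphi=\pi$ below it. Then $\cN(N,x)\le Cn\varphi^3$.
Integrating over the part of the support above $x$,
\begin{equation}\label{dN}
 \partial_N\cN(N,x)=\int\frac{(u+p-N)\,du}{2\pi u\{4Np-(u-N-p)^2\}^{1/2}}
 \ \ge\ \frac{\varphi}{2\pi}\ \ge\ C^{-1}\{\cN(N,x)/n\}^{1/3}.
\end{equation}
By (F4), $\cN(n-d,b_i)\ge i-n^{1/20}$. For $i>n^{1/4}$ it follows that
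\[
 \cN(n,b_i)\ \ge\ i-n^{1/20}+C^{-1}dn^{-1/4}\ \ge\ i+\hat r+n^{1/20},
\]
since $dn^{-1/4}\ge n^{1/12}$. A second use of (F4) completes the proof of
\eqref{goal}.

(ii) Let $F_-$ consist of the columns of $F$ with $\mu_k<1/a$. By interlacing,
\begin{equation}\label{shift}
 \lambda_i(R)\le\lambda_{i+\hat r}(YY^\T)\le\lambda_{i+1}(ZZ^\T+F_-F_-^\T).
\end{equation}
Choose $\mu<1/a$ larger than the strengths of these columns, and let $F'$ have
the shape of $F_-$ and independent $N(0,1+\mu)$ entries. By \eqref{basic} and
Lemma~\ref{L:order}, $ZZ^\T+F_-F_-^\T\dom ZZ^\T+F'F'^\T$. Rescale all
eigenvalues by $\lambda\mapsto(\lambda-e(n))/\sigma(n)$. By (F1), those of $R$
are asymptotically dominated by $(\xi_2,\xi_3,\dots)$. By (F1) and (F2), we may
realize $\eta$ as every second point of the union of $\xi$ and an independent
copy $\xi'$. In particular $\xi_2\le\eta_1$.

Since $d=O(n^{1/3})$, we have $e(n)-e(n-d)\le K\sigma(n)$ for a constant $K$.
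Let $\phi$ indicate that the largest rescaled eigenvalue is at most $x$. Then
\[
 \liminf\Delta_n(d)\ \ge\ \Prob(\xi_1>x+K)-\Prob(\eta_1\ge x),
\]
and this is positive for large $x$ by the tail estimates in (F1).

(iii) The rescaled eigenvalues of $W_{n-d}$ now converge in law to $\xi$. We
construct a monotone statistic that detects the loss of $\xi_1$. Fix
$\epsilon\in(0,1/3)$. For $f$ as in (F5), let $T$, $T'$ and $T_2$ be the sums of
$f$ over $\xi$, $\xi'$ and $\eta$. Choose $f$ so that
\[
 \Prob\{f(\xi_1)=1\}\ge1-\epsilon,\qquad
 \Prob(|T_2-\E T_2|>0.05)<\epsilon^2 .
\]
The number of points of $\eta$ above $x$ is half the number in $\xi\cup\xi'$,
rounded down. Integrating against $df(x)$ gives $0\le T+T'-2T_2\le1$. Hence
there is a closed interval $J$ of length $1.2$ with
$\Prob(T+T'\notin J)<\epsilon^2$.

Let $q_-$ and $q_+$ be $\epsilon$- and $(1-\epsilon)$-quantiles of $T$. By
independence, each of the events $T+T'\le2q_-$ and $T+T'\ge2q_+$ has probability
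at least $\epsilon^2$. Thus $2q_-\ge\min J$ and $2q_+\le\max J$, so that
$q_+-q_-\le0.6$. Let $\phi$ indicate that the sum of $f$ over the rescaled
eigenvalues is at most $q_--0.2$. Then $\limsup\E\phi(W_{n-d})\le\epsilon$,
whereas
\[
 \liminf\E\phi(R)\ge\Prob\{T-f(\xi_1)<q_--0.2\}
 \ge\Prob\{T\le q_+,\ f(\xi_1)=1\}\ge1-2\epsilon .
\]
Since $\epsilon$ is arbitrary, $\Delta_n(d)\to1$.
\end{proof}

When many components are removed, the threshold has a sharp constant.

\begin{theorem}\label{T:many}
Let $r=0$ and $n^\epsilon\le\hat r=o(n)$ for some $\epsilon>0$. Suppose that
\[
 d\sim\kappa\,\{(1+a)n\}^{1/3}(3\pi\hat r/2)^{2/3},\qquad \kappa>0 .
\]
Then $\Delta_n(d)\to0$ if $\kappa>1$, and $\Delta_n(d)\to1$ if $\kappa<1$.
\end{theorem}

\begin{proof}
Here $n^{1/3}\ll d\ll n$ and $\lambda_i(R)=\lambda_{i+\hat r}(Z^\T Z)$. For
$0<y=o(n)$, the definition of $\cN$ gives
\[
 \cN(n,e(n)-y)\sim\frac{2(ay)^{3/2}}{3\pi(1+a)^2\sqrt n}.
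\]
Since $e(n)-e(n-d)\sim d(1+a)/a$, we obtain
$\cN(n,e(n-d)+o(d))\sim\kappa^{3/2}\hat r$. By (F1), $b_1=e(n-d)+o_P(d)$. We
apply (F4) with exponent $\epsilon/2$. If $\kappa<1$ and $\delta>0$ is small,
then with high probability $\lambda_1(R)<e(n-d)-\delta d<b_1$, so
$\Delta_n(d)\to1$. Now let $\kappa>1$. By the integral in \eqref{dN},
$\cN(n,x)-\cN(n-d,x)$ is decreasing in $x$. At $x=b_1$ it equals
$\kappa^{3/2}\hat r(1+o_P(1))$, so it is at least this large at every $b_i$.
Then (F4) gives \eqref{goal}.
\end{proof}

\subsection{The Signal Case}

In this subsection $\hat r=r\ge1$ and $\mu_r>1/a$. Put
$t_k=1/(a\mu_k)\in(0,1)$, so that
\begin{equation}\label{dstar2}
 \frac{d_*-r}{1+a}=\sum_{k=1}^r\Big(\frac{2t_k}{1-t_k}
 +\frac{at_k^2}{1+at_k^2}\Big).
\end{equation}
Let $\rho$ be the Marchenko--Pastur law on $[x_-,x_+]$, where
$x_\pm=(1\pm a)^2$. Its transform $G(z)=\int(z-x)^{-1}\rho(dx)$ is parametrized
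by $0<|\zeta|<1$ as
\begin{equation}\label{param}
 z=z(\zeta)=(1+a\zeta)(1+a/\zeta),\qquad
 G(z)=\frac{\zeta}{a(1+a\zeta)},\qquad zG(z)=1+\frac\zeta a .
\end{equation}

\begin{lemma}\label{L:spike}
Let $S_0=ZZ^\T/m$. For $k,l\le r$ we have $\lambda_k(YY^\T)/m\to z(t_k)$ and
\[
 \|U^\T\hat u_k\|^2\to\alpha_k=\frac{1-t_k^2}{1+at_k},\qquad
 (v_l^\T\hat v_k)^2\to\delta_{kl}\gamma_k,\quad
 \gamma_k=\frac{1-t_k^2}{1+t_k/a}.
\]
For $z=z(\zeta)>x_+$, the following limit holds together with its derivative in
$z$:
\begin{equation}\label{Gk}
 \hat u_k^\T(z-S_0)^{-1}\hat u_l\to
 \delta_{kl}\,G(z)\,\frac{1+at_k^2\zeta}{(1-t_k\zeta)^2}.
\end{equation}
\end{lemma}

The first three limits are standard \cite{BGN}, and the Appendix gives the short
computation. For $k=l$, the right side of \eqref{Gk} is the transform of a
probability measure with mean $(1+at_k)^2=(1+1/\mu_k)^2$. So \eqref{first}
describes \eqref{Gk} as $\zeta\to0$. The next lemma obtains $d_*$ from the other
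end, $\zeta\to1$.

\begin{lemma}\label{L:lower}
Fix an integer $d<d_*$. There are decreasing functions $\phi_n$ with values in
$[0,1]$, not depending on $U$ or $V$, such that
\[
 \liminf\,\{\E\phi_n(Z^\T(I-QQ^\T)Z)-\E\phi_n(W_{n-d})\}>0
\]
whenever $Q$ is a random $n\times r$ matrix with orthonormal columns and
$\|Q-\hat U\|\to0$.
\end{lemma}

\begin{proof}
For $x_+<x_0<z$, define the increasing function
$\Phi(A)=\sum_{i\le p}[z-\min\{\lambda_i(A)/m,x_0\}]^{-1}$. For any $Q$ with
orthonormal columns, put $R_Q=Z^\T(I-QQ^\T)Z$. With high probability
$\|S_0\|<x_0$, and then the determinant lemma gives
\[
 \frac{\det(z-R_Q/m)}{\det(z-Z^\T Z/m)}
 =\det\{I+Q^\T S_0(z-S_0)^{-1}Q\}=\det\{zQ^\T(z-S_0)^{-1}Q\}.
\]
The logarithmic derivative of the left side in $z$ is $\Phi(R_Q)-\Phi(Z^\T Z)$.
If $Q_0$ is nonrandom with $d$ columns, then $R_{Q_0}$ has the law of $W_{n-d}$,
and $Q_0^\T(z-S_0)^{-1}Q_0\to G(z)I$ together with its derivative. For $Q$ as in
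the statement, \eqref{param} and \eqref{Gk} therefore give
\[
 \Phi(R_Q)-\Phi(R_{Q_0})\to\frac{d\zeta}{dz}\Big\{\frac{r-d}{a+\zeta}
 +\sum_{k=1}^r\Big(\frac{2t_k}{1-t_k\zeta}
 +\frac{at_k^2}{1+at_k^2\zeta}\Big)\Big\}.
\]
As $\zeta\uparrow1$, the expression in braces tends to $(d_*-d)/(1+a)>0$. Since
$d\zeta/dz<0$, we can fix $z$ so that the limit is some $-\delta<0$.

The Gaussian Poincar\'e inequality shows that $\Phi(W_{n-d})$ has bounded
variance. Hence there are numbers $u_n$ for which
$\Prob\{u_n<\Phi(W_{n-d})\le u_n+\delta/2\}$ is bounded away from zero. Take
$\phi_n=1\{\Phi\le u_n\}$.
\end{proof}

The converse must handle every monotone function, so it needs the law of the
spectrum up to total variation. Let $X$ be $N\times q$, with $n-N$ and $m-q$
fixed nonnegative integers, and put $S=XX^\T/m$. Define $\cL_{N,q}(h)$ to be the
invariant law of $S$ when $X$ has density proportional to
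\[
 \exp\{-\|X\|_F^2/2+\tr h(S)\}.
\]
Here $h$ is smooth on $[0,\infty)$, with
$\|h\|_*=\sup_x\sqrt x\,|h'(x)|<\infty$. The map $X\mapsto\tr h(S)$ is
$2\|h\|_*$-Lipschitz. Gaussian concentration therefore has three consequences.
\begin{itemize}
\item[(T1)] $\cL_{N,q}(h)$ and $\cL_{N,q}(0)$ are mutually contiguous.
\item[(T2)] The total variation distance between $\cL_{N,q}(h+f)$ and
$\cL_{N,q}(h)$ tends to zero with $\|f\|_*$, uniformly in $n$.
\item[(T3)] This distance tends to zero as $n\to\infty$ if $f$ is constant near
$[x_-,x_+]$.
\end{itemize}
By (T3), a function that is smooth only near $[x_-,x_+]$ may stand for any
smooth, compactly supported extension. For $0<|t|<1$ we use
\[
 \ell_t(x)=\log(1-2tv+t^2)=\log|z(t)-x|+\text{const},\qquad
 v=\frac{x-1-c}{2a}.
\]
Note that $\ell_{-a}(x)=\log x$. If $h$ is analytic near $[x_-,x_+]$, expand it
as $h=\sum_{l\ge0}h_l\mathsf T_l(v)$ and set
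$h^\sharp=\sum_{l\ge1}h_l\mathsf U_{l-1}(v)$, where $\mathsf T_l$ and
$\mathsf U_l$ are the Chebyshev polynomials of the two kinds. Their generating
functions give
\begin{equation}\label{sharp}
 \ell_t^\sharp=-2\int_0^t\frac{du}{1-2uv+u^2}.
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{L:law}
Up to $o(1)$ in total variation, $\lambda(R/m)$ has the law of $\lambda(S+A)$,
where $S\sim\cL_{n-r,m-2r}(\sum_k\ell_{t_k})$, and $A$ is an independent
positive semidefinite matrix of rank at most $r$ whose leading $r$ eigenvalues
converge to $c(1-t_k^2)$, $k\le r$.
\end{lemma}

\begin{lemma}\label{L:compare}
Let $g$ be smooth near $[x_-,x_+]$.
\begin{itemize}
\item[\rm(i)] Let $0<\beta<a$ and $y>a(a-\beta)$. If $S\sim\cL_{N,q}(g)$ and $e$
is an independent uniform unit vector, then
$\cL_{N,q+1}(g-\frac12\ell_{-\beta})\dom S+yee^\T$.
\item[\rm(ii)] For $a<\theta<1$ and a fixed integer $j\ge1$,
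$\cL_{N-j,q}(0)\dom\cL_{N,q}(\frac j2\ell_{-a}-j\ell_{-\theta})$.
\item[\rm(iii)] If $h$ is analytic near $[x_-,x_+]$ and $h^\sharp>0$ on
$[x_-,x_+]$, then $\cL_{N,q}(g)\dom\cL_{N,q}(g+h)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{T:signal}
Suppose that $\hat r=r\ge1$ and $\mu_r>1/a$, and fix an integer $d\ge0$. If
$d\ge d_*$, then $\Delta_n(d)\to0$. If $d<d_*$, then $\liminf\Delta_n(d)>0$.
\end{theorem}

\begin{proof}
The second claim is Lemma~\ref{L:lower} with $Q=\hat U$. Let $d\ge d_*$, and put
$j=d-r\ge1$ and $N=n-r$. Fix $\epsilon>0$. By (T2), we can choose
$t_k'\in(0,t_k)$ so that replacing $S$ in Lemma~\ref{L:law} by
$S'\sim\cL_{N,m-2r}(\sum_k\ell_{t_k'})$ changes the law by at most $\epsilon$.
It is then enough to prove $W_{n-d}/m\dom S'+A$, since this gives
$\limsup\Delta_n(d)\le\epsilon$.

By \eqref{dstar2} and $t_k'<t_k$, we can choose $\theta\in(a,1)$ near $1$ and
$\beta_k\in(at_k^2,a)$ near $at_k^2$ with
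\begin{equation}\label{slack}
 j\Big(\frac{2\theta}{1+\theta}-\frac a{1+a}\Big)
 -\sum_{k=1}^r\Big(\frac{2t_k'}{1-t_k'}+\frac{\beta_k}{1+\beta_k}\Big)>0 .
\end{equation}
Take $y_k$ with $a(a-\beta_k)<y_k<c(1-t_k^2)$, and independent uniform unit
vectors $e_k$. The nonzero eigenvalues of $\sum_ky_ke_ke_k^\T$ converge to the
$y_k$. Lemma~\ref{L:order}(ii) and $r$ applications of
Lemma~\ref{L:compare}(i) give
\begin{equation}\label{chain1}
 \cL_{N,p}(g_1)\dom S'+\sum_ky_ke_ke_k^\T\dom S'+A,\qquad
 g_1=\sum_k\big(\ell_{t_k'}-\tfrac12\ell_{-\beta_k}\big).
\end{equation}
The nonzero spectrum of $W_{n-d}/m$ is that of $\cL_{N-j,p}(0)$, so
Lemma~\ref{L:compare}(ii) gives
\begin{equation}\label{chain2}
 W_{n-d}/m\dom\cL_{N,p}(g_0),\qquad g_0=\tfrac j2\ell_{-a}-j\ell_{-\theta}.
\end{equation}
Lemma~\ref{L:compare}(iii) joins \eqref{chain2} to \eqref{chain1}, provided that
$h=g_1-g_0$ has $h^\sharp>0$ for $-1\le v\le1$.

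By \eqref{sharp}, $h^\sharp(v)=\int w(u)(1-2uv+u^2)^{-1}du$, where
\[
 w=2j\,1_{(-\theta,0)}-j\,1_{(-a,0)}
 -\sum_k\big(1_{(-\beta_k,0)}+2\cdot1_{(0,t_k')}\big).
\]
This function decreases from $2j$ on $(-\theta,0)$ and is nonpositive on
$(0,1)$. So there is a $u_0\in(-1,0]$ with $w\ge0$ to its left and $w\le0$ to
its right. The ratio
\[
 k_v(u)=\frac{(1-u)^2}{1-2uv+u^2}
 =\Big\{1+\frac{2(1-v)u}{(1-u)^2}\Big\}^{-1}
\]
is positive and nonincreasing for $u\in(-1,1)$. Therefore
\[
 h^\sharp(v)=\int\frac{w(u)k_v(u)}{(1-u)^2}\,du\ \ge\
 k_v(u_0)\int\frac{w(u)}{(1-u)^2}\,du .
\]
The last integral is the left side of \eqref{slack}, so it is positive.
\end{proof}

\section{Other Estimators of the Factors}\label{S:any}

One might hope to lower $d_*$ by estimating the factors differently, or by
adding a few well-chosen columns to $\hat U$. Let $P=P_n(Y)$ be any orthogonal
projection of $\reals^n$ whose rank is bounded in $n$. It may be randomized and
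may depend on the $\mu_k$. Define $\Delta_n(d;P,U,V)$ by \eqref{delta} with
$\hat E=(I-P)Y$, and measure accuracy by
\[
 \mathrm{acc}_n(P)=\inf_{U,V}\E\|PU\|_F^2 .
\]
For principal components this tends to $\sum_k\alpha_k$, by Lemma~\ref{L:spike}.

\begin{theorem}\label{T:any}
Let $r\ge1$ and $\mu_r>1/a$. Every such $P$ has
$\limsup\mathrm{acc}_n(P)\le\sum_k\alpha_k$. If
$\mathrm{acc}_n(P)\to\sum_k\alpha_k$, then for each fixed integer $d<d_*$,
\[
 \liminf_n\,\sup_{U,V}\Delta_n(d;P,U,V)>0 .
\]
\end{theorem}

\begin{proof}
Draw $U$ and $V$ independently and uniformly. Then $\E(UU^\T\mid Y)$ is
equivariant under rotations of $Y$. Reflecting a left singular vector $\hat u_i$
together with its right partner fixes $Y$. So this conditional mean is diagonal
in the basis $\hat u_1,\dots,\hat u_n$, and
\begin{equation}\label{bayes}
 \E\|PU\|_F^2=\E\sum_{i=1}^n\pi_i\|P\hat u_i\|^2,\qquad
 \pi_i=\E(\|U^\T\hat u_i\|^2\mid Y).
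\end{equation}
For $k\le r$ we have $\pi_k\to\alpha_k$ in $L^1$.

Let $\Pi$ project onto the span of the columns of $F$ and $U$, which is
independent of $S_0$. By \eqref{basic}, the Woodbury identity and \eqref{iso}
below, for nonreal $z$,
\[
 \tr\{\Pi(z-YY^\T/m)^{-1}\}\to rG(z)+\sum_k\frac{G(z)}{1-c(1+\mu_k)G(z)}
 =rG(z)+\sum_k\frac{\zeta}{a(1-\zeta/t_k)}.
\]
The limit is bounded near $[x_-,x_+]$, so it is the transform of a measure with
no atoms there. By interlacing, the eigenvalues of $YY^\T/m$ with index above
$r$ lie within $o_P(1)$ of that interval. Hence
$\max_{i>r}\|\Pi\hat u_i\|\to0$, and so $\E\max_{i>r}\pi_i\to0$. As $P$ has
bounded rank, \eqref{bayes} becomes
\[
 \mathrm{acc}_n(P)\le\sum_{k\le r}\alpha_k\,\E\|P\hat u_k\|^2+o(1).
\]
This proves the first claim.

If $\mathrm{acc}_n(P)\to\sum_k\alpha_k$, it also shows that
$\|P\hat U-\hat U\|\to0$. Orthonormalizing $P\hat U$ gives a $Q$ with
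$\|Q-\hat U\|\to0$ and, with high probability,
$Z^\T(I-P)Z\le Z^\T(I-QQ^\T)Z$. Lemma~\ref{L:lower} holds for random $U$ and $V$
as well, since the laws in Lemma~\ref{L:spike} do not depend on them. It bounds
the average of $\Delta_n(d;P,U,V)$ from below, and hence the supremum.
\end{proof}

\section{Discussion}\label{S:disc}

For observed covariates, one number both removes the bias of a variance estimate
and calibrates the joint law of the residuals. For estimated factors these are
different numbers. The first is given by \eqref{first}. The second is
$\lceil d_*\rceil$ when the rank is correct and all factors are above the
transition, and it exceeds every multiple of $n^{1/3}$ once a superfluous or
subcritical factor is fitted.

Some restriction on $c$ is needed. If $n>m$ and a factor is fitted to pure
noise, then $R$ is singular, whereas $W_{n-d}$ is nonsingular for $d\le n-m$.
Thus $\Delta_n(d)=1$ for all such $d$.

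Three questions remain open. When $\hat r=r$ and $\mu_r=1/a$, we have only the
upper bound of Theorem~\ref{T:noise}(i). We have not determined how much a less
accurate factor estimator can save. Finally, our proofs use white Gaussian noise
throughout, and we have not treated unequal variances.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{L:gap}]
We pass from the complex to the real ensemble through (F2) and (F3), as in
\cite{Dallaporta}. For an interval $J\subset(0,\infty)$, let $K$, $K'$ and $K_2$
count the points in $J$ of the real $(N,p)$, real $(N+1,p+1)$ and complex
$(N,p)$ ensembles. Adding a row and a column gives a coupling with $K'\le K+2$.
In the independent coupling of (F2), $K_2\le(K+K'+1)/2$. Thus
\[
 \Prob(K\le\hat r)^2\le\Prob(K\le\hat r)\,\Prob(K'\le\hat r+2)
 \le\Prob(K_2\le\hat r+1)\le\exp(\hat r+1-\E K_2/2),
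\]
where the last step applies Markov's inequality to $e^{-K_2}$ and uses (F3).

Starting from $e(N)$ and moving down, cover the upper half of the support by
consecutive intervals $J_1,J_2,\dots$ of length $Ln^{1/3}$. By (F3),
$\E K_2\ge C^{-1}L^{3/2}l^{1/2}-C$ for $J_l$. The probability that some $J_l$
contains at most $\hat r$ of the $b_i$ is therefore at most
$C\sum_{l\ge1}\exp(-C^{-1}L^{3/2}l^{1/2})$, which tends to zero as $L\to\infty$.
Outside this event, $b_i-b_{i+\hat r}\le2Ln^{1/3}+(b_1-e(N))_+$ for every $b_i$
in or above the top quarter of the support. With high probability this includes
all $i\le n^{1/4}$. Now apply (F1) to $b_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:spike}]
Let $B$ be independent of $S_0$, with a fixed number of columns and
$\|B\|=O_P(1)$. By invariance of $S_0$,
\begin{equation}\label{iso}
 B^\T f(S_0)B-B^\T B\textstyle\int f\,d\rho\to0
\end{equation}
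for $f$ continuous near $[x_-,x_+]$. A number $z>\|S_0\|$ is an eigenvalue of
$S_0+FF^\T/m$ exactly when $F^\T(z-S_0)^{-1}Fw/m=w$ for some $w\ne0$. The
eigenvector is then proportional to $(z-S_0)^{-1}Fw$. The matrix in this
equation converges locally uniformly to $G(z)\diag(y_k)$, where
$y_k=c(1+\mu_k)=1/G(z(t_k))$. The $y_k$ are distinct. So the $k$th eigenvalue
tends to $z_k=z(t_k)$, and up to sign $\hat u_k$ is within $o_P(1)$ of the unit
vector along $(z_k-S_0)^{-1}F_k$.

From \eqref{param}, $-G(z_k)^2/G'(z_k)=1-t_k^2$. We also have
$U^\T F/\sqrt n\to D$ and $V^\T\hat v_k=F^\T\hat u_k/\lambda_k(YY^\T)^{1/2}$.
By \eqref{iso}, the two overlaps tend to $(1-t_k^2)\mu_k/(1+\mu_k)=\alpha_k$ and
$(1-t_k^2)/\{z_kG(z_k)\}=\gamma_k$, and the off-diagonal terms vanish. For
$k=l$, the limit in \eqref{Gk} is proportional to
$\int(z_k-x)^{-2}(z-x)^{-1}\rho(dx)$. Now
\[
 \int\frac{\rho(dx)}{(z(t)-x)(z(\zeta)-x)}
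 =\frac{t\zeta}{c(1-t\zeta)(1+at)(1+a\zeta)} .
\]
Differentiate in $t$, and normalize the result to be asymptotic to $1/z$ at
infinity. This gives \eqref{Gk}. The derivative in $z$ is handled by \eqref{iso}
in the same way.
\end{proof}

\paragraph{A decoupling estimate.}
We use the following fact twice. Let $h_n\to h$ in $C^2(\reals)$, with a common
compact support. Let $A_n$ be nonrandom and positive semidefinite, with
$\|A_n\|_F$ bounded. If the standard Gaussian law of $X$ is reweighted by
$\exp\tr h_n(S+A_n)$, then
\begin{equation}\label{decouple}
 \text{the law of $S$ is within $o(1)$ of $\cL_{N,q}(h)$ in total variation.}
\end{equation}
To see this, note that the gradient of $\tr h_n(S+A_n)-\tr h(S)$ is
$(2/m)\{h_n'(S+A_n)-h'(S)\}X$. A Lipschitz function keeps its Lipschitz constant
when applied to symmetric matrices in the Frobenius norm. So the gradient has
norm at most
\[
 (2/m)\big(\|h_n''\|_\infty\|A_n\|_F+\sqrt N\,\|h_n'-h'\|_\infty\big)\|X\|,
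\]
which tends to zero in $L^2$. By the Poincar\'e inequality, the two log-weights
differ by $o_P(1)$ after centering. Each has a bounded Lipschitz constant; for
the first, use $S\le S+A_n$. Their centered exponentials are thus uniformly
integrable, with means at least one, and \eqref{decouple} follows.

\begin{proof}[Proof of Lemma~\ref{L:law}]
Put $\hat z_k=\lambda_k(YY^\T)/m$ and
$\Omega=V^\T\hat V\hat V^\T V\to\diag(\gamma_k)$. The matrix
\[
 V_1=(I-\hat V\hat V^\T)V(I-\Omega)^{-1/2}
\]
has orthonormal columns. Complete $[\hat V,V_1]$ to an orthogonal matrix by
$V_2$, and complete $\hat U$ by $\hat U_\perp$, using only $\hat U$, $\hat V$
and $V$. Then $V^\T V_2=0$. Set $H=\hat U_\perp^\T YV_1$ and
$X=\hat U_\perp^\T YV_2$, so that $X$ is $(n-r)\times(m-2r)$. Since
$V_1^\T(I-VV^\T)V_1=\Omega$, the nonzero eigenvalues of $R$ are those of
\begin{equation}\label{split}
 \hat U_\perp^\T\hat E(I-VV^\T)\hat E^\T\hat U_\perp=XX^\T+H\Omega H^\T .
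\end{equation}
We have
$V^\T\hat E^\T\hat EV/m=F^\T F/m-V^\T\hat V\diag(\hat z_k)\hat V^\T V$. Hence
Lemma~\ref{L:spike} gives
\begin{equation}\label{Hlim}
 \frac{H^\T H}{m}\to
 \diag\Big(\frac{c(1+\mu_k)-z(t_k)\gamma_k}{1-\gamma_k}\Big)
 =\diag\{a(a+t_k)\}.
\end{equation}
The leading eigenvalues of $A=H\Omega H^\T/m$ therefore converge to
$\gamma_ka(a+t_k)=c(1-t_k^2)$.

It remains to find the law of $X$ given $H$ and the leading $r$ singular values
and vectors. Suppose for a moment that $\E Y=0$. The singular vectors are then
Haar distributed and independent of the singular values. Factoring the
Vandermonde term in the density of the latter shows that, given the leading $r$
singular values and vectors, $[H,X]$ has the Gaussian law reweighted by
\begin{equation}\label{weight}
 \prod_{k\le r}\det(\hat z_k-S-HH^\T/m)\cdot1\{\|S+HH^\T/m\|<\hat z_r\}.
\end{equation}
Restoring the mean multiplies the density by a function of $YV$. This does not
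involve $X$, because $V^\T V_2=0$. So under \eqref{model} too, the conditional
law of $X$ is the standard Gaussian law reweighted by \eqref{weight}.

Take any sequence of conditioning values along which $\hat z_k\to z(t_k)$ and
\eqref{Hlim} holds. Fix $x_0\in(x_+,z(t_r))$. Let $\chi$ be a smooth cutoff with
values in $[0,1]$, equal to $1$ on $[0,x_0]$ and compactly supported in
$(-1,z(t_r))$. Put
\[
 h_n(x)=\chi(x)\sum_k\log\frac{\hat z_k-x}{\hat z_k-x_0}.
\]
Up to a constant factor, \eqref{weight} is at most $\exp\tr h_n(S+HH^\T/m)$,
with equality when $\|S+HH^\T/m\|\le x_0$. This event has high probability under
the Gaussian law, because
\[
 H^\T(x_0-S)^{-1}H/m\to G(x_0)\diag\{a(a+t_k)\},\qquad
 G(x_0)<\frac1{a(1+a)} .
\]
By \eqref{decouple} and (T1), it also has high probability after reweighting by
$\exp\tr h_n(S+HH^\T/m)$. The two weights therefore give laws within $o(1)$ of
each other. By \eqref{decouple}, both are within $o(1)$ of
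$\cL_{n-r,m-2r}(\sum_k\ell_{t_k})$. This law does not depend on the conditioning
values, and $A$ is a function of those values. The lemma now follows from
\eqref{split}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:compare}]
(i) Put $s=-z(-\beta)=(1-a\beta)(a/\beta-1)>0$. By (T3), we may take $X$ to be
$N\times(q+1)$, with the Gaussian law reweighted by
$e^{\tr g(S)}\det(s+S)^{-1/2}$, where $S=XX^\T/m$. Given $X$, draw
$w\sim N(0,(s+X^\T X/m)^{-1})$. The determinants cancel, and the joint density
is proportional to
\[
 \exp\{-\|X\|_F^2/2-s\|w\|^2/2-\|Xw\|^2/(2m)+\tr g(S)\}.
\]
Let $b=Xw/\|w\|$, and let $X'$ be the restriction of $X$ to $w^\perp$, so that
$XX^\T=X'X'^\T+bb^\T$. By (T1), concentration of Gaussian quadratic forms and
\eqref{param},
\[
 \frac{\|Xw\|^2}{m^2}\to c\int\frac{x\,\rho(dx)}{s+x}=a\beta,\qquad
 \frac{\|w\|^2}m\to\frac{1-a\beta}s .
\]
Thus $\|b\|^2/m\to a(a-\beta)<y$. Given $(w,b)$, the matrix $X'$ has the
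Gaussian law reweighted by $\exp\tr g(X'X'^\T/m+bb^\T/m)$. By \eqref{decouple},
up to $o(1)$ in total variation, $X'X'^\T/m$ has law $\cL_{N,q}(g)$ and is
independent of $b$. Lemma~\ref{L:order}(ii) gives the claim.

(ii) Under $\cL_{N,q}(h)$, the eigenvalues $x_1>\dots>x_N>0$ have density
proportional to
\begin{equation}\label{density}
 \prod_{i<l}(x_i-x_l)_+\prod_ix_i^{(q-N-1)/2}e^{-mx_i/2+h(x_i)} .
\end{equation}
Let $z=z(-\theta)\in(0,x_-)$, and let $I\subset(z,\infty)$ be a compact interval
with $[x_-,x_+]$ in its interior. Condition both ensembles to lie in $I$, which
changes their laws by $o(1)$. For the larger ensemble we may take
$e^{h(x)}\propto x^{j/2}(x-z)^{-j}$ on $I$. Condition it further on its $j$
smallest eigenvalues $y_1,\dots,y_j$. By \eqref{density}, the remaining
eigenvalues have a density, relative to the smaller ensemble, proportional to
\[
 \prod_{i\le N-j}\ \prod_{l\le j}\frac{(x_i-y_l)_+}{x_i-z}.
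\]
This increases in each $x_i$, because $y_l>z$. The density \eqref{density} is
multivariate totally positive of order two, since each factor $(x_i-x_l)_+$ is.
Under such a density, increasing functions are nonnegatively correlated (the FKG
inequality; see \cite{KR}). Reweighting by an increasing function thus increases
the law stochastically. Averaging over $y_1,\dots,y_j$ proves (ii).

(iii) For smooth $\omega$, write $\omega[x,y]=(\omega(x)-\omega(y))/(x-y)$ and
\[
 \mathcal A\omega(x)=\int\omega[x,y]\,\rho(dy)+\frac{1-c-x}{2cx}\,\omega(x).
\]
For $\omega(x)=x/(z(t)-x)=(x/a)\sum_{l\ge1}t^l\mathsf U_{l-1}(v)$, formula
\eqref{param} gives
\[
 \mathcal A\omega=\frac1{2c}\Big(1-\frac{1-t^2}{1-2tv+t^2}\Big)
 =-\frac1c\sum_{l\ge1}t^l\mathsf T_l(v).
\]
Comparing coefficients, $\mathcal A\{ax\,\mathsf U_{l-1}(v)\}=-\mathsf T_l(v)$.
Now take $\omega=axh^\sharp$. The Chebyshev series converge uniformly on a
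complex neighborhood of $[x_-,x_+]$. So there is a compact interval
$I\subset(0,\infty)$, with $[x_-,x_+]$ in its interior, on which $\omega>0$ and
$\mathcal A\omega+h$ is constant. Extend $\omega$ from $I$ to a nonnegative
smooth function with compact support in $(0,\infty)$. For large $N$, the map
$\tau(x)=x+\omega(x)/N$ is an increasing diffeomorphism of $(0,\infty)$.

Let $\Prob_0$ and $\Prob_1$ be the eigenvalue laws under $\cL_{N,q}(g)$ and
$\cL_{N,q}(g+h)$. Let $\Prob_2$ be the image of $\Prob_1$ when $\tau^{-1}$ is
applied to each eigenvalue. Since $\tau(x)\ge x$, the law $\Prob_1$ dominates
$\Prob_2$. We show that $\Prob_2$ is within $o(1)$ of $\Prob_0$ in total
variation.

Let $\rho_n$ be the mean empirical spectral measure under $\cL_{N,q}(0)$, and
put $M=\sum_i\delta_{x_i}-N\rho_n$. Under $\cL_{N,q}(0)$, the Poincar\'e
inequality gives $\E|M(f)|^2\le4\|f'\|_\infty^2$. Write
$\omega'(x)=\int e^{\mathrm isx}k(s)\,ds$, where $k$ is rapidly decreasing.
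Since $\omega[x,y]=\int_0^1\omega'(ux+(1-u)y)\,du$,
\[
 \Big|\iint\omega[x,y]\,M(dx)M(dy)\Big|\le
 \Xi:=\int_0^1\!\!\int|k(s)|\,|M(e^{\mathrm isu\,\cdot})|^2\,ds\,du .
\]
Under $\cL_{N,q}(0)$ we therefore have four properties: all $x_i$ lie in $I$
with high probability; their empirical measure tends to $\rho$; $\Xi=O_P(1)$;
and $M(f_n)\to0$ whenever $\|f_n'\|_\infty\to0$. By (T1), they hold under
$\Prob_0$ and $\Prob_1$. They hold under $\Prob_2$ as well, because $\tau^{-1}$
moves each point by $O(1/N)$ and changes $M(f)$ by at most
$\|\omega\|_\infty\|f'\|_\infty$.

By \eqref{density}, $\log(d\Prob_2/d\Prob_0)$ equals a constant plus
\begin{multline*}
 \sum_{i<l}\log\Big(1+\frac{\omega[x_i,x_l]}N\Big)
 +\sum_i\Big\{\log\Big(1+\frac{\omega'(x_i)}N\Big)
 +\frac{q-N-1}2\log\Big(1+\frac{\omega(x_i)}{Nx_i}\Big)\\
 -\frac{m\,\omega(x_i)}{2N}+(g+h)(\tau(x_i))-g(x_i)\Big\}.
\end{multline*}
Expand in powers of $1/N$. The terms of order one are integrals of bounded
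continuous functions against the empirical measure or its square, so they
converge to constants. The leading terms are
\[
 \frac1{2N}\sum_{i,l}\omega[x_i,x_l]
 +\sum_i\Big\{\frac{q-N-1-mx_i}{2Nx_i}\,\omega(x_i)+h(x_i)\Big\}
 =\text{const}+M(f_n)+O(\Xi/N),
\]
where
\[
 f_n(x)=\int\omega[x,y]\,\rho_n(dy)+\frac{q-N-1-mx}{2Nx}\,\omega(x)+h(x).
\]
The function $\partial_x\omega[x,y]$ is bounded and Lipschitz in $y$, uniformly
in $x$. Hence $f_n'\to(\mathcal A\omega+h)'$ uniformly, and
$M(f_n)=M(\mathcal A\omega+h)+o_P(1)$. The last statistic is nonrandom when all
$x_i$ lie in $I$.

So there are constants $C_n$ with $\log(d\Prob_2/d\Prob_0)-C_n\to0$ in
probability under both $\Prob_0$ and $\Prob_2$. Thus the likelihood ratio is
$e^{C_n}(1+o(1))$ on a set that has high probability under both laws. This
forces $C_n\to0$, and the total variation distance tends to zero.
\end{proof}

\end{document}
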